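# An elementary proof of the asymptotic normality of the AUK statistic for testing joint independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afendras, Markatou and Vexler (2020) showed that the estimated area under the Kendall curve (AUK) is asymptotically normal when the components of a continuous random vector are independent. Their argument rests on the weak convergence of the Kendall process. We give a short proof that uses two tangent-line inequalities, a second-moment computation and the classical central limit theorem. It applies to every distribution on $\mathbb R^d$ and gives an explicit bound on the remainder. We also evaluate the null variance exactly in every dimension.

*Key words and phrases:* Area under the Kendall curve; Concavity; Hoeffding projection; Kendall process; Total independence.

## 1. Introduction and Literature Review

Whether several measurements are mutually independent is among the first questions asked of a multivariate data set. Rank statistics with a normal limit are convenient for this purpose, since a single constant calibrates the test in large samples. This paper concerns one such statistic, the estimated area under the Kendall curve, $\widehat{\mathrm{AUK}}_n$.

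Vexler et al. (2019) studied this area for two variables, and Afendras et al. (2020) extended it to $d$ variables. The main theorem of the latter paper, its relations (7.1)–(7.2), states that under total independence
$$\sqrt n\,(\widehat{\mathrm{AUK}}_n-1/2)\rightsquigarrow\mathcal N(0,\sigma_\Pi^2),$$
where $\sigma_\Pi^2$ is an explicit double integral. The test is also the subject of Afendras et al. (2025). We have not had access to that article, and all comparisons below refer to the 2020 text.

The known proof starts from the Kendall process of Genest and Rivest (1993). It invokes the weak convergence theorem of Barbe et al. (1996), together with their verification of its regularity hypotheses at independence, and then applies the functional delta method. Van der Vaart and Wellner (2007) approach the Kendall process through empirical processes indexed by estimated functions. Their treatment simplifies for Lipschitz score functions, but the score that defines the AUK has an unbounded derivative at the origin.

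We use older and more elementary ideas. Linearizing the score of a rank statistic goes back to Chernoff and Savage (1958), and projecting a double sum onto a single sum is due to Hoeffding (1948). Our remainder bound is related to the bias bounds for plug-in entropy estimators; see Paninski (2003) and Jiao et al. (2017).

Our main contribution is a proof of the theorem, variance formula included, that involves no convergence of processes. The score is concave, so its Taylor remainder has a fixed sign. The mean absolute remainder is therefore the bias of a function of one binomial proportion, and a second tangent line bounds that bias. The only limit theorem needed is the central limit theorem for independent and identically distributed (iid) variables. As by-products we obtain asymptotic normality under every alternative, and the exact value of $\sigma_\Pi^2$ for every $d$.

Section 2 fixes the notation, and Section 3 explains the idea for $d=2$. Section 4 gives the linear representation in general dimension, while Section 5 states the main theorem and evaluates its variance. Section 6 contains closing comments. The proofs are collected in the Appendix.

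## 2. Motivation and Notation

Let $d\ge2$ and $n\ge2$, and let $\boldsymbol X,\boldsymbol X_1,\dots,\boldsymbol X_n$ be iid with cumulative distribution function (cdf) $F$ on $\mathbb R^d$. Inequalities and minima ($\wedge$) of vectors are componentwise. Let $\Pi$ be a product of $d$ independent $U(0,1)$ variables. Since $-\ln\Pi$ has an Erlang distribution, the cdf and density of $\Pi$ on $(0,1]$ are
$$K(t)=tL(t),\qquad k(t)=\frac{\ln^{d-1}(1/t)}{(d-1)!},\qquad\text{where}\quad L(t)\doteq\sum_{j=0}^{d-1}\frac{\ln^j(1/t)}{j!}.$$
These are the functions $K_\Pi$ and $k_\Pi$ of Afendras et al. (2020). We have $K(0)=0$, and we set $k(0)\doteq0$ by convention. Define
$$T\doteq F(\boldsymbol X),\quad T_i\doteq F(\boldsymbol X_i),\quad \hat T_i\doteq\frac1n\sum_{j=1}^n\mathbf 1_{\{\boldsymbol X_j\le \boldsymbol X_i\}},\quad \tilde T_i\doteq\frac1{n-1}\sum_{j\ne i}\mathbf 1_{\{\boldsymbol X_j\le \boldsymbol X_i\}}.$$
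The area under the Kendall curve and its estimator are
$$\mathrm{AUK}\doteq1-\mathbb E K(T),\qquad \widehat{\mathrm{AUK}}_n\doteq1-\frac1n\sum_{i=1}^nK(\hat T_i).$$

The $\hat T_i$ are dependent, and this is what makes the Kendall process difficult. However, the mean absolute value of an average can be bounded one term at a time. A single term is easy to describe: given $\boldsymbol X_i$, the variable $(n-1)\tilde T_i$ is binomial with parameters $n-1$ and $T_i$.

We use three properties of $K$.

- $\mathrm P_1$: $K$ is increasing and concave on $[0,1]$, because $k$ is nonnegative and decreasing on $(0,1]$. Since $K(0)=0$, it follows that $0\le K(s)-K(t)\le K(s-t)$ for $t\le s$.
- $\mathrm P_2$: $L$ is decreasing and convex on $(0,1]$, because $\ln(1/t)$ is nonnegative, decreasing and convex. Differentiating $K(t)=tL(t)$ gives $-tL'(t)=L(t)-k(t)\le L(t)$.
- $\mathrm P_3$: $tk(t)^2\le4^{d-1}$. This is the inequality $(x/2)^{d-1}/(d-1)!\le e^{x/2}$ at $x=\ln(1/t)$.

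## 3. The bivariate case

When $d=2$ we have $K(t)=t-t\ln t$. For $t>0$, concavity and the inequality $\ln x\le x-1$ give
$$0\le K(t)+k(t)(y-t)-K(y)=y\ln(y/t)-(y-t)\le\frac{(y-t)^2}{t}.$$
This is the familiar comparison between the Kullback–Leibler and chi-square divergences.

Now replace $y$ by a binomial proportion with $n-1$ trials and mean $t$. Its variance is at most $t/(n-1)$, so the expected remainder is at most $1/(n-1)$, however small $t$ is. The binomial variance thus cancels the singularity of the score at the origin.

The inequality $\ln x\le x-1$ says precisely that $L(t)=1-\ln t$ lies above its tangents. In that form the argument is available in every dimension.

## 4. Extension to higher dimensions

The next proposition is the only estimate we need for the Taylor remainder.

**Proposition 4.1.** *Let $0<\delta\le1$, and let $Y$ be a $[0,1]$-valued random variable with mean $t$ and variance at most $\delta t$. Then*
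$$\mathbb E\,\big|K(Y)-K(t)-k(t)(Y-t)\big|\le K(\delta).$$

Define
$$g(\boldsymbol x)\doteq\mathbb E\big[k(T)\big(\mathbf 1_{\{\boldsymbol x\le \boldsymbol X\}}-T\big)\big],\qquad \psi(\boldsymbol x)\doteq1-K\{F(\boldsymbol x)\}-\mathrm{AUK}-g(\boldsymbol x).\tag{4.1}$$

**Theorem 4.1.** *For every cdf $F$ on $\mathbb R^d$, the variable $\psi(\boldsymbol X)$ is almost surely well defined, with mean zero and finite variance. Moreover,*
$$\mathbb E\,\Big|\widehat{\mathrm{AUK}}_n-\mathrm{AUK}-\frac1n\sum_{i=1}^n\psi(\boldsymbol X_i)\Big|\le2K\Big(\frac1{n-1}\Big)+\frac{2^d}{n-1}.\tag{4.2}$$
*Consequently, $\sqrt n\,(\widehat{\mathrm{AUK}}_n-\mathrm{AUK})\rightsquigarrow\mathcal N\big(0,\mathbb E\psi(\boldsymbol X)^2\big)$, where $\mathcal N(0,0)$ denotes the point mass at zero.*

*Remark 4.1.* The variable $T$ need not have a density. In particular, the theorem covers the uniform distribution on a circle, for which the hypotheses of Barbe et al. (1996) fail; see Example 7.1 of Afendras et al. (2020).

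## 5. Testing joint independence

Consider the hypothesis $H_0\colon F(\boldsymbol x)=F_1(x_1)\cdots F_d(x_d)$, where the marginal cdfs are continuous. Let $\boldsymbol W$ and $\boldsymbol W'$ be independent and uniformly distributed on the simplex $\{\boldsymbol w\in[0,1]^d\colon w_1+\dots+w_d=1\}$. For $0<s,t\le1$ set
$$Q(s,t)\doteq(s\wedge t)\sum_{j=0}^{d-1}\frac{\ln^j\{t/(s\wedge t)\}}{j!}-tK(s)=tK\Big(1\wedge\frac st\Big)-tK(s),\tag{5.1a}$$
$$R(s,t)\doteq\mathbb E\exp\Big[\sum_{l=1}^d\min\{W_l\ln s,\;W'_l\ln t\}\Big]-st,\tag{5.1b}$$
$$\Gamma(s,t)\doteq K(s\wedge t)-K(s)K(t)+k(s)k(t)R(s,t)-k(t)Q(s,t)-k(s)Q(t,s).\tag{5.1c}$$

We can now state the main theorem.

**Theorem 5.1** (Afendras et al., 2020). *Under $H_0$, for every $d\ge2$,*
$$\sqrt n\,(\widehat{\mathrm{AUK}}_n-1/2)\rightsquigarrow\mathcal N(0,\sigma_\Pi^2),\qquad \sigma_\Pi^2=\int_0^1\!\!\int_0^1k(s)\,\Gamma(s,t)\,k(t)\,\mathrm ds\,\mathrm dt.$$

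*Remark 5.1.* In relation (7.2b) of Afendras et al. (2020), the sum in $Q$ is printed with limits $1$ and $d$. This is a misprint: it would give $Q(1,t)=-t$, whereas the definition of $Q$ in their Appendix B gives $Q(1,t)=0$. Formula (5.1a) is the one that agrees with that definition.

For $d>2$, Afendras et al. (2020) approximate $\sigma_\Pi$ by simulation. The function $\psi$ leads to an exact value, with no integration over the simplex. Write $[f]$ for the coefficient of $z^{d-1}w^{d-1}$ in the Taylor series of $f(z,w)$ at the origin, and put
$$\mu_d\doteq\binom{2d-2}{d-1}2^{1-2d},\qquad \alpha_d\doteq\left[\frac1{(1-z)(2-z)^d(3-z-w)^d}\right],$$
$$\beta_d\doteq\left[\frac{(4-z-w)^d}{(2-z)^d(2-w)^d(3-z-w)^d}\right].$$

**Proposition 5.1.** *For every $d\ge2$,*
$$\sigma_\Pi^2=\tfrac13+2\alpha_d+\beta_d-\big(\tfrac12+\mu_d\big)^2>0.$$

**Table 5.1.** Exact null variance in dimensions 2 and 3.

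| $d$ | $\mu_d$ | $\alpha_d$ | $\beta_d$ | $\sigma_\Pi^2$ | $\sigma_\Pi$ |
|---|---|---|---|---|---|
| 2 | $1/4$ | $1/18$ | $35/216$ | $19/432$ | $0.20972$ |
| 3 | $3/16$ | $59/1944$ | $2671/15552$ | $1931/20736$ | $0.30516$ |

*Remark 5.2.* The first row recovers the exact value found by Afendras et al. (2020). The second differs from the simulated value $0.19383$ in their Table 7.2. The likely cause is that the code in their Supplementary Material generates a data matrix with two columns for every $d$.

## 6. Concluding Remarks and Discussion

The null distribution of the AUK test can be derived without the Kendall process. Concavity of $K$ and convexity of $K(t)/t$ reduce the statistic to a $U$-statistic of order two, and a variance computation reduces that to an iid average. No tightness, truncation or functional differentiation is required, and the bound (4.2) is uniform in $F$.

The argument concerns the area and does not give convergence of the whole Kendall curve. It is also separate from the axiomatic study of the population index in Afendras et al. (2020), which we neither use nor revisit.

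## Appendix. Proofs of the main results

**Proof of Proposition 4.1.** If $t=0$, then $Y=0$ almost surely and there is nothing to prove. Let $t>0$. By concavity of $K$, the expression inside the absolute value is nonpositive. Since $\mathbb EY=t$, its mean absolute value equals $K(t)-\mathbb EK(Y)$.

If $t\le\delta$, this is at most $K(t)\le K(\delta)$. If $t>\delta$, convexity of $L$ gives
$$K(Y)\ge Y\{L(t)+L'(t)(Y-t)\},$$
an inequality that also holds when $Y=0$. Taking expectations and using $\mathrm P_2$,
$$K(t)-\mathbb EK(Y)\le-L'(t)\operatorname{Var}Y\le\delta L(t)\le\delta L(\delta)=K(\delta).\qquad\square$$

**Proof of Theorem 4.1.** Put $\delta\doteq1/(n-1)$ and, for $i\ne j$, let $\xi_{ij}\doteq k(T_i)(\mathbf 1_{\{\boldsymbol X_j\le \boldsymbol X_i\}}-T_i)$. By $\mathrm P_3$ and (4.1),
$$\mathbb E\xi_{ij}^2=\mathbb E\{k(T)^2T(1-T)\}\le4^{d-1},\qquad \mathbb E(\xi_{ij}\mid \boldsymbol X_i)=0,\qquad \mathbb E(\xi_{ij}\mid \boldsymbol X_j)=g(\boldsymbol X_j).$$
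Hence $g(\boldsymbol X)$ and $\psi(\boldsymbol X)$ are well defined, centered and square integrable.

Because $k(T_i)(\tilde T_i-T_i)=\delta\sum_{j\ne i}\xi_{ij}$, the expression inside the absolute value in (4.2) equals $-(A+B+C)$, where
$$A\doteq\frac1n\sum_i\{K(\hat T_i)-K(\tilde T_i)\},$$
$$B\doteq\frac1n\sum_i\{K(\tilde T_i)-K(T_i)-k(T_i)(\tilde T_i-T_i)\},$$
$$C\doteq\frac1{n(n-1)}\sum_{i\ne j}\{\xi_{ij}-g(\boldsymbol X_j)\}.$$

(a) We have $\hat T_i-\tilde T_i=(1-\tilde T_i)/n\in[0,\delta]$, so $\mathrm P_1$ gives $0\le A\le K(\delta)$.

(b) Given $\boldsymbol X_i$, the binomial proportion $\tilde T_i$ has mean $T_i$ and variance at most $\delta T_i$. Proposition 4.1, applied conditionally to each term, gives $\mathbb E|B|\le K(\delta)$.

(c) The $(i,j)$ summand of $C$ has second moment at most $4^{d-1}$. Its conditional mean is zero given $\boldsymbol X_i$, and also given $\boldsymbol X_j$. It is therefore orthogonal to all summands other than those indexed by $(i,j)$ and $(j,i)$. Thus $\mathbb EC^2\le2\cdot4^{d-1}/\{n(n-1)\}$, and so $\mathbb E|C|\le2^d\delta$.

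Adding the three bounds proves (4.2). Its right-hand side is $O(n^{-1}\ln^{d-1}n)=o(n^{-1/2})$. The central limit theorem for the iid variables $\psi(\boldsymbol X_i)$ and Slutsky's lemma complete the proof. $\square$

**Proof of Theorem 5.1.** Applying the continuous marginal cdfs to the coordinates leaves every indicator $\mathbf 1_{\{\boldsymbol X_j\le \boldsymbol X_i\}}$ unchanged almost surely. We may therefore take $\boldsymbol X$ uniform on $(0,1]^d$, so that $F(\boldsymbol x)=x_1\cdots x_d$. Then $T$ has cdf $K$, the variable $K(T)$ is uniform, and $\mathrm{AUK}=1/2$. By Theorem 4.1, it remains only to check that $\mathbb E\psi(\boldsymbol X)^2$ equals the stated double integral.

The negative logarithms of the coordinates of $\boldsymbol X$ are iid exponential, so their joint density depends only on their sum. Hence, given $T=t$, the vector $\boldsymbol X$ is distributed as $\boldsymbol V_t\doteq(t^{W_1},\dots,t^{W_d})$. Put $p_t(\boldsymbol x)\doteq\mathbb P(\boldsymbol x\le \boldsymbol V_t)$. Conditioning on $T$ in (4.1) gives $g(\boldsymbol x)=\int_0^1k(t)^2\{p_t(\boldsymbol x)-t\}\,\mathrm dt$. Since $\int_0^1kK=1/2$, it follows that
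$$\psi(\boldsymbol X)=\int_0^1k(t)\,\eta_t\,\mathrm dt,\qquad \eta_t\doteq\mathbf 1_{\{T\le t\}}-K(t)-k(t)\{p_t(\boldsymbol X)-t\}.$$

Define $\boldsymbol V'_t$ from $\boldsymbol W'$ in the same way. The box $[\boldsymbol 0,\boldsymbol V_t]$ has volume $t$, and the product of the coordinates of a uniform point in this box is distributed as $t\Pi$. Therefore
$$\mathbb Ep_t(\boldsymbol X)=t,\qquad \mathbb E\{\mathbf 1_{\{T\le s\}}p_t(\boldsymbol X)\}=tK\Big(1\wedge\frac st\Big),\qquad \mathbb E\{p_s(\boldsymbol X)p_t(\boldsymbol X)\}=\mathbb EF(\boldsymbol V_s\wedge \boldsymbol V'_t).$$
In other words,
$$\operatorname{Cov}\{\mathbf 1_{\{T\le s\}},p_t(\boldsymbol X)\}=Q(s,t),\qquad \operatorname{Cov}\{p_s(\boldsymbol X),p_t(\boldsymbol X)\}=R(s,t),$$
and expanding the product gives $\mathbb E(\eta_s\eta_t)=\Gamma(s,t)$. As $|\eta_t|\le1+k(t)$ and $\int_0^1k^2<\infty$, Fubini's theorem yields $\mathbb E\psi(\boldsymbol X)^2=\sigma_\Pi^2$. $\square$

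**Proof of Proposition 5.1.** Keep $\boldsymbol X$ uniform and let $G(\boldsymbol x)\doteq\int_{[\boldsymbol x,\boldsymbol 1]}k(v_1\cdots v_d)\,\mathrm d\boldsymbol v$. The functions $G$ and $g$ differ by a constant, so $\sigma_\Pi^2=\operatorname{Var}\{K(T)+G(\boldsymbol X)\}$. Here
$$\mathbb EK(T)=\tfrac12,\qquad \mathbb EK(T)^2=\tfrac13,\qquad \mathbb EG(\boldsymbol X)=\int_0^1tk(t)^2\,\mathrm dt=\mu_d.$$

The function $k(t)$ is the coefficient of $z^{d-1}$ in $t^{-z}$. By integration, $K\{F(\boldsymbol x)\}$ and $G(\boldsymbol x)$ are the coefficients of $z^{d-1}$ in
$$\frac1{1-z}\prod_{l=1}^dx_l^{1-z}\qquad\text{and}\qquad\prod_{l=1}^d\frac{1-x_l^{1-z}}{1-z},$$
respectively. Here and below, extracting coefficients commutes with integration, by Cauchy's formula on circles of radius $1/2$ and Fubini's theorem. Expectations of products now factor over the coordinates, and
$$\int_0^1x^{1-z}\,\frac{1-x^{1-w}}{1-w}\,\mathrm dx=\frac1{(2-z)(3-z-w)},$$
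$$\int_0^1\frac{1-x^{1-z}}{1-z}\,\frac{1-x^{1-w}}{1-w}\,\mathrm dx=\frac{4-z-w}{(2-z)(2-w)(3-z-w)}.$$
Hence $\mathbb E\{K(T)G(\boldsymbol X)\}=\alpha_d$ and $\mathbb EG(\boldsymbol X)^2=\beta_d$, which proves the formula.

Finally, $K\circ F+G$ is continuous and equals $1$ at $(1,\dots,1)$, while its mean is $1/2+\mu_d<1$. Its variance is therefore positive. $\square$

## References

Afendras, G., Markatou, M. and Papantonis, N. (2025). *Journal of Multivariate Analysis*, article 105589. doi:10.1016/j.jmva.2025.105589.

Afendras, G., Markatou, M. and Vexler, A. (2020). An AUK-based index for measuring and testing the joint dependence of a random vector. arXiv:2011.12268.

Barbe, P., Genest, C., Ghoudi, K. and Rémillard, B. (1996). On Kendall's process. *Journal of Multivariate Analysis*, 58, 197–229.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics*, 29, 972–994.

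Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. *Journal of the American Statistical Association*, 88, 1034–1043.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 293–325.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2017). Maximum likelihood estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 63, 6774–6798.

Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation*, 15, 1191–1253.

van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes–Monograph Series*, 55, 234–252.

Vexler, A., Afendras, G. and Markatou, M. (2019). Multi-panel Kendall plot in light of an ROC curve analysis applied to measuring dependence. *Statistics*, 53, 417–439.
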